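\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Js}{\mathcal J_{soc}}
\newcommand{\opt}{\mathsf a}

\begin{document}
\title{Mixed Social Optima and Nash Equilibrium with a Monitoring Major Agent: Mean-Field Limit and Price of Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exact equilibria of a nonlinear stochastic differential game between a major agent and $N$ cooperative minor agents. Each minor agent observes its own state and a common noise. The major agent observes the common noise and the states of a fraction $\rho$ of the team. Controls act on the drifts, the minor controls and the interaction statistic are bounded, the costs are smooth, and the major agent's cost is convex in its state. We derive a new consistency condition (CC) system, which depends on $\rho$ and accounts for the team's influence on the major agent's forecasts. On every horizon, every equilibrium solves it up to an error $O(1/N)$. On short horizons the equilibrium exists, is unique and converges to its solution. The same holds for large $N$ on any horizon where the system is well-posed, under a further convexity condition. In an explicit linear-quadratic-Gaussian (LQG) game, the per capita price of decentralization need not vanish as $N\to\infty$. It can be arbitrarily large, and it can be negative, giving the team almost the whole gain of a Stackelberg leader.
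\end{abstract}

\section{Introduction}
Mean-field methods describe a large population through a limiting control problem and a consistency condition (CC) system. We refer to \cite{HCM2007,LL2007} for mean-field games, \cite{Huang2010} for games with a major agent, and \cite{HCM2012} for social optima. For competitive agents, the limit of closed-loop equilibria was identified in \cite{Lacker}, and in \cite{CCP} when a major agent is present. For a single team with convex costs, restricting the agents to local information costs nothing per capita in the limit \cite{HCM2012,JL}. Games in which a player is a whole team were treated in \cite{Fujii} by the maximum principle, in \cite{SKM} with a shared mean field, and in \cite{SSY} with decentralized information in discrete time.

Feng, Huang and Qiu \cite{FHQ} proposed a mixed problem in which a major agent competes with cooperative minor agents. Their motivation is a two-player game in which one player keeps centralized information while the other hands its decisions to distributed sub-units. For a linear-quadratic-Gaussian (LQG) model, they constructed an asymptotic $\varepsilon$-equilibrium in which the major agent's control is adapted to the common noise alone. Two questions behind that model remain. What is the limit of exact equilibria when the major agent does observe the team? Does a distributed team fare as a centralized player would?

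In this paper we show that monitoring changes the limit, and that the second question has a negative answer. The observations are worth only $O(1/N)$ to the major agent, but it uses them, so each monitored agent moves its control by $O(1/N)$. A selfish agent would ignore this influence (compare \cite{FLP}). A cooperative agent counts it $N$ times.

The analysis has three steps. Firstly, we estimate how the major agent's response depends on each minor agent's path and strategy. Secondly, we rewrite person-by-person optimality as a limiting problem plus a remainder whose size and Lipschitz constant are both $O(1/N)$. Thirdly, we solve the resulting equation and rule out joint deviations by an entropy inequality. Under the assumptions (H1)--(H2) of Section II, this gives the following results.
\begin{itemize}
\item On every horizon, every equilibrium solves a new CC system up to $O(1/N)$ (Theorem~\ref{t1}). The system depends on the monitored fraction $\rho$. The scheme of \cite{FHQ} corresponds to $\rho=0$.
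\item On short horizons there is exactly one equilibrium for every $N$. The minor strategies converge at rate $1/N$ when $\rho$ is fixed. Under the convexity condition (H3), this extends for large $N$ to any horizon where the CC system is well-posed (Theorem~\ref{t2}).
\item Under (H3) and without common noise, equilibria exist for large $N$ on every horizon and converge along subsequences (Theorem~\ref{t3}).
\end{itemize}
We also solve a scalar LQG game on any horizon, for large $N$, with uniqueness among all strategies of linear growth (Theorem~\ref{t4}). A cost on the dispersion inside the team has no effect on the average motion of a centralized team, but it determines that of a distributed team. As its time-dependent weight, of either sign, varies, the limiting price of decentralization takes every value in $(-T^3/6,\infty)$.

The incentive to manipulate an observer's inference is known as signal jamming \cite{FT,Holmstrom}. It is also known that small noise selects among the closed-loop equilibria of a differential game \cite{Basar}, that the value of commitment is sensitive to noise and private information \cite{Bagwell,Maggi}, and that information can hurt a team in a game \cite{HY}. To our knowledge, the limiting system below and the convergence of exact equilibria to it are new. We use the weak formulation as in \cite{CL} and Lindeberg's replacement argument. Our model does not contain that of \cite{FHQ}, since neither the controls nor the state average enter the diffusion terms. The comparison with a centralized team is made only in the LQG game.

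Section II formulates the problem. Sections III and IV treat the major and the minor agents. Section V gives the CC system, and Section VI two special cases. Section VII proves the limit theorems, and Section VIII solves the LQG game.

\section{Problem formulation}
Fix $T>0$. Let $(\Omega,\PP)$ be the canonical product space of independent Brownian motions $W_0,x_1,\dots,x_N$. The common noise $W_0$ starts at $0$ and has dimension $d\ge0$, where $d=0$ means that it is absent. The $x_i$ are $\mathbb R^n$-valued and have the same initial law. For $A\subset\{1,\dots,N\}$, let $\F^A_t$ be the augmented filtration of $W_0$ and $(x_j)_{j\in A}$. We write $\F^0_t$, $\F^i_t$, $\F_t$ when $A$ is $\emptyset$, $\{i\}$, $\{1,\dots,N\}$. A variable is \emph{free of} $x_j$ if it is a function of $W_0$ and $(x_l)_{l\ne j}$. The norm of $L^2(\PP)$ or $L^2(dt\otimes\PP)$ is $\|\cdot\|$, and the essential supremum norm is $\|\cdot\|_\infty$. All processes are progressively measurable, and are identified if they agree $dt\otimes\PP$-a.e.

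The strategy set $\U_i$ of minor agent $i$ consists of the $\F^i$-adapted processes with values in $U\subset\mathbb R^n$. Regarding strategies as functionals of $(W_0,x_i)$, we identify each $\U_i$ with $\U:=\U_1$. A team strategy $u=(u_1,\dots,u_N)$ defines
\[
\frac{d\PP^u}{d\PP}=\prod_{i=1}^N\mathcal E^i_T,\qquad
\mathcal E^i_t=\exp\Big(\int_0^tu_i\cdot dx_i-\frac12\int_0^t|u_i|^2ds\Big).
\]
Under $\PP^u$ there are independent Brownian motions $W_0,\dots,W_N$ with
\begin{equation}\label{dyn}
dx_i=u_i\,dt+dW_i,\qquad 1\le i\le N.
\end{equation}
Put $\mathsf d(u,u')=\max_i\|u_i-u_i'\|$. For $v\in\U$, the symbol $\E^v$ refers to a single agent using $v$.

The major agent monitors a set $S\subset\{1,\dots,N\}$. Put $\rho_N=|S|/N$, and $k_i=1$ if $i\in S$, $k_i=0$ otherwise. Its strategy set $\U_0$ consists of the $\F^S$-adapted $\mathbb R^{n_0}$-valued processes that are square integrable under every $\PP^u$. Its state is
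\begin{equation}\label{dyn0}
dx_0=u_0\,dt+\sigma_0\,dW_0,\qquad x_0(0)=\xi_0,
\end{equation}
with constant $\sigma_0,\xi_0$. The agents interact through $m^N_t=\frac1N\sum_if^i_t$, where $f^i_t=f_t(W_0,x_i)$. The costs are
\begin{align*}
\mathcal J_0(u_0,u)&=\E^u\int_0^T\Big[\tfrac12|u_0|^2+F_0(t,x_0,m^N)\Big]dt,\\
\Js(u_0,u)&=\sum_{i=1}^N\E^u\int_0^T\Big[\tfrac12|u_i|^2+F_1(t,x_0,m^N)\Big]dt.
\end{align*}
The first two assumptions below are in force until the end of Section VII. The third is used only where stated.
\begin{itemize}
\item[(H1)] $U$ is nonempty, compact and convex. $f$ is a progressively measurable path functional with values in the unit ball of a separable Hilbert space $\mathbb H$.
\item[(H2)] $F_0,F_1$ are Borel on $[0,T]\times\mathbb R^{n_0}\times\mathbb H$, and $F_0$ is convex and differentiable in $x$. The functions $b:=\partial_xF_0$ and $F_1$ are $C^5$ in $(x,m)$, with uniformly bounded derivatives of orders one to five. $F_0,F_1,b$ are bounded on $\{x=0,\ |m|\le1\}$.
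\item[(H3)] $b$ is affine in $(x,m)$, and $F_1$ is convex in $(x,m)$.
\end{itemize}
The letter $C$ denotes a constant depending only on the dimensions, the bounds in (H1)--(H2) and an upper bound for $T$. It does not depend on $N$, $S$ or the strategies.

\begin{remark}
When the team deviates, the functional $u_0$ stays fixed and the measure changes. The measures $\PP^u$ are equivalent, so optimality under one of them determines $u_0$ under all of them. No regularity of $f$ is needed. In particular, bounded individual state costs can be included as coordinates of $f$.
\end{remark}

\begin{definition}
A pair $(u_0,u)$ is a \emph{mixed equilibrium} if $u_0$ minimizes $\mathcal J_0(\cdot,u)$ and $u$ minimizes $\Js(u_0,\cdot)$. It is a \emph{person-by-person equilibrium} if the second condition is imposed only against deviations of one minor agent.
\end{definition}

\begin{problem}
Determine the mixed equilibria and their limits as $N\to\infty$ and $\rho_N\to\rho$.
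\end{problem}

Write $\E^{u,A}_t=\E^u[\,\cdot\,|\F^A_t]$. Let $I_j$ be this operator for $t=T$ and $A=\{1,\dots,N\}\setminus\{j\}$, so that $I_j$ integrates out $x_j$. We shall use the mixed norm
\[
[\chi]_j=\Big\|\operatorname*{ess\,sup}_{x_l,\ l\ne j}|\chi|\Big\|\ \ge\ \|\chi\|.
\]
For a process, we also take the essential supremum of this number over $t$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l1}
\begin{itemize}
\item[(i)] $\E^{u,A}_t\E^{u,B}_s=\E^{u,A\cap B}_{t\wedge s}$. On variables free of $x_j$, these operators do not depend on $u_j$.
\item[(ii)] $[\E^{u,A}_t\chi]_j\le C[\chi]_j$.
\item[(iii)] Let $u,u'$ differ only in coordinate $j$. With $\tau=t$ if $j\in A$ and $\tau=0$ otherwise,
\[
[\E^{u,A}_t\chi-\E^{u',A}_t\chi]_j^2\le C\|\chi\|_\infty^2\,\E\int_\tau^T|u_j-u_j'|^2ds.
\]
\end{itemize}
\end{lemma}

\section{Optimal control problem of the major agent}
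Fix $u$, and replace $m^N$ by any $\F$-adapted $m\in L^2(dt\otimes\PP^u;\mathbb H)$. The optimality condition is
\begin{equation}\label{foc}
u_0(t)+\E^{u,S}_t\int_t^Tb(s,x_0,m)\,ds=0.
\end{equation}
The left side is a Lipschitz and strongly monotone function of the $\F^S$-adapted process $u_0\in L^2(dt\otimes\PP^u)$. Thus \eqref{foc} has a unique solution $\phi^u(m)$, with state $X^u(m)$, and
\begin{equation}\label{lip}
\E^u\int_0^T|\phi^u(m)-\phi^u(m')|^2dt\le C\,\E^u\int_0^T|m-m'|^2dt.
\end{equation}
If $m$ is free of $x_j$, the solution for $S\setminus\{j\}$ also solves \eqref{foc}, by Lemma~\ref{l1}(i). Hence
\begin{equation}\label{loc}
m\text{ free of }x_j\quad\Longrightarrow\quad X^u(m)\text{ is free of }x_j\text{ and does not depend on }u_j.
\end{equation}
In particular, $X^0:=X^u(0)$ is $\F^0$-adapted and does not depend on $u$. Define
\[
(K^ur)(t)=\int_0^t\Big(\E^{u,S}_s\int_s^Tr_\tau\,d\tau\Big)ds.
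\]

\begin{lemma}\label{l2}
Let $Q$ be a symmetric matrix process with $0\le Q\le C$, and let $r$ be bounded. The equation $\eta+K^u(Q\eta+r)=0$ has a unique square integrable solution. It is given by $\dot\eta=-P\eta-h$, $\eta(0)=0$, where $P\ge0$ and $h$ are bounded and solve
\[
P_t=\E^{u,S}_t\int_t^T(Q-P^2)\,ds,\qquad h_t=\E^{u,S}_t\int_t^T(r-Ph)\,ds.
\]
On bounded $\F^S$-adapted processes, $(\mathrm{Id}+K^uQ)^{-1}$ has norm at most $C$, both for $\|\cdot\|_\infty$ and for $[\cdot]_j$.
\end{lemma}
\begin{proof}
We may replace $Q_t,r_t$ by their conditional expectations given $\F^S_t$. The Riccati equation is of the type studied in \cite{Bismut} and is locally solvable by contraction. Clearly $P\le CT$. If $\dot\Psi=-\frac12P\Psi$ and $\Psi_t=\mathrm{Id}$, the product rule gives $P_t=\E^{u,S}_t\int_t^T\Psi^\top Q\Psi\,ds\ge0$. So $P$ exists on $[0,T]$, and the equation for $h$ is linear. The product rule also gives $P_t\eta_t+h_t=\E^{u,S}_t\int_t^T(Q\eta+r)ds$, so $\eta$ is a solution. If $r=0$, any solution satisfies $\E^u\int_0^T(|\dot\eta|^2+\eta\cdot Q\eta)dt=0$, which proves uniqueness. Lemma~\ref{l1}(ii) and Gronwall's inequality bound $h$, and then $\eta$, by $C$ times the norm of $r$, in either norm. Finally, $(\mathrm{Id}+K^uQ)^{-1}e=e+\eta$ with $r=Qe$.
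\end{proof}

When the major agent expects $u$, its response enters the per capita social cost through $\Xi^u(m^N)$, where
\[
\Xi^u(m)=\int_0^T\big[F_1(t,X^u(m),m)-F_1(t,X^0,0)\big]dt .
\]

\begin{proposition}\label{p1}
The unique best response to $u$ is $\phi^u(m^N)$. Moreover:
\begin{itemize}
\item[(i)] $\Xi^u$ is a $C^4$ map from bounded processes to $L^\infty(\PP)$. Its derivatives of orders one to four have norm at most $CT$.
\item[(ii)] If $m$ is free of $x_j$, then $I_jD\Xi^u(m)[g]=D\Xi^u(m)[I_jg]$.
\item[(iii)] Let $u,u'$ differ only in coordinate $j$, let $1\le\ell\le4$, and let $m,m',g_a,g_a'$ be bounded by $2$. Then
\[
\Big[D^\ell\Xi^u(m)[g_1,\dots,g_\ell]-D^\ell\Xi^{u'}(m')[g_1',\dots,g_\ell']\Big]_j\le CT\delta,
\]
where $\delta=\|u_j-u_j'\|+[m-m']_j+\sum_a[g_a-g_a']_j$.
\end{itemize}
\end{proposition}
\begin{proof}
The process $\eta=X^u(m)-X^0$ solves
\begin{equation}\label{eta}
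\eta+K^u\big(b(\cdot,X^0+\eta,m)-b(\cdot,X^0,0)\big)=0.
\end{equation}
For bounded $m$, the argument of $K^u$ equals $Q\eta+r$, where $Q$ is an average of $\partial_xb$ and $r$ is bounded. By Lemma~\ref{l2}, $\eta$ and $\dot\eta$ are bounded, so $\phi^u(m)\in\U_0$. Since $\mathcal J_0(\cdot,u)$ is strictly convex, the first claim follows.

The left side of \eqref{eta} is $C^4$ in $(\eta,m)$ for the supremum norm. Its derivative in $\eta$ is invertible by Lemma~\ref{l2}, so the implicit function theorem applies. The derivative $\eta_\ell=D^\ell X^u(m)[g_1,\dots,g_\ell]$ solves
\begin{equation}\label{etal}
\eta_\ell+K^u(\partial_xb\,\eta_\ell+r_\ell)=0.
\end{equation}
Here $r_1=\partial_mb\,g_1$. In general $r_\ell$ is a finite sum of derivatives of $b$ of orders $1,\dots,\ell$, applied to the $g_a$ and to derivatives of $X^u$ of order less than $\ell$. Lemma~\ref{l2}, induction and the chain rule give (i).

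In (ii), the coefficients of \eqref{etal} are free of $x_j$ by \eqref{loc}, and $I_j$ commutes with $K^u$. Apply $I_j$ to the equation for $\eta_1$ and use uniqueness.

For (iii), subtract the two versions of \eqref{eta}. With $Q$ again an average of $\partial_xb$,
\[
(\mathrm{Id}+K^uQ)(\eta-\eta')=K^ur+(K^{u'}-K^u)r',\qquad [r]_j\le C\delta,\quad\|r'\|_\infty\le C.
\]
Lemmas~\ref{l1} and~\ref{l2} give $[\eta-\eta']_j\le C\delta$. Subtracting the two versions of \eqref{etal} gives an identity of the same form, because all factors are bounded and, by induction, the lower-order ones differ by at most $C\delta$ in $[\cdot]_j$. Hence $[\eta_\ell-\eta_\ell']_j\le C\delta$, and the chain rule gives (iii).
\end{proof}

\section{Optimal control problem of the minor agents}
\subsection{Person-by-person optimality}
Let $H(z)=\min_{a\in U}(\frac12|a|^2+a\cdot z)$, and let $\Pi$ be the projection onto $U$.

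\begin{lemma}\label{l3}
Let $\Gamma$ be bounded and $\F^1_T$-measurable. The functional $\alpha\mapsto\E^\alpha[\frac12\int_0^T|\alpha|^2dt+\Gamma]$ has a unique minimizer $\opt(\Gamma)\in\U$. Its value at $\alpha$ exceeds the minimum by at least $\frac12\E^\alpha\int_0^T|\alpha-\opt(\Gamma)|^2dt$. For every bounded $\F^1_t$-measurable $\chi$,
\begin{equation}\label{stab}
\E\int_t^T|\opt(\Gamma)-\opt(\Gamma')|^2ds\le C\|\Gamma-\Gamma'-\chi\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $H$ is Lipschitz, the backward equation
\[
dY=-H(Z)dt+Z\cdot dx_1+Z^0\cdot dW_0,\qquad Y_T=\Gamma,
\]
has a unique square integrable solution, which is Lipschitz in its terminal value in $L^2$ \cite{EPQ}. The cost of $\alpha$ equals $\E Y_0+\E^\alpha\int_0^T[\frac12|\alpha|^2+\alpha\cdot Z-H(Z)]dt$. The integrand is at least $\frac12|\alpha-\Pi(-Z)|^2$ and vanishes at $\Pi(-Z)$, so $\opt(\Gamma)=\Pi(-Z)$. Subtracting $\chi$ from $\Gamma$ does not change $Z$ on $[t,T]$, which gives \eqref{stab}.
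\end{proof}

For $v\in\U$ put $M(v)_t=\E^v[f^1_t|\F^0_t]$. By Lemma~\ref{l1}(iii),
\begin{equation}\label{M}
\|M(v)-M(v')\|\le C\sqrt T\,\|v-v'\|.
\end{equation}
Define $\bar m(u)=\frac1N\sum_jM(u_j)$ and $g^j=f^j-M(u_j)$, so that $I_jg^j=0$. Put
\[
\Gamma_i(u)=N\,\E^{u,\{i\}}_T\big[\Xi^u(m^N)-\Xi^u(m^N-g^i/N)\big].
\]
The subtracted term is free of $x_i$. Suppose the major agent keeps $\phi^u(m^N)$ and agent $i$ alone switches to $\alpha$. Then $\Js$ equals $\E^\alpha[\frac12\int_0^T|\alpha|^2dt+\Gamma_i(u)]$ plus a term independent of $\alpha$. Person-by-person equilibria are therefore the solutions of
\begin{equation}\label{pbp}
u_0=\phi^u(m^N),\qquad u_i=\opt(\Gamma_i(u)),\quad1\le i\le N.
\end{equation}

\begin{proposition}\label{p2}
We have $\Gamma_i(u)=D\Xi^u(\bar m(u))[g^i]+\varepsilon_i(u)$, where
\[
\|\varepsilon_i(u)\|_\infty\le\frac{CT}N,\qquad\|\varepsilon_i(u)-\varepsilon_i(u')\|\le\frac{CT}N\,\mathsf d(u,u').
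\]
\end{proposition}
\begin{proof}
For $\theta\in[0,1]^N$ let $m(\theta)=\bar m(u)+\frac1N\sum_j\theta_jg^j$. For a list $L=(i_1,\dots,i_\ell)$ with $i_1=i$ and $\ell\le4$, put
\[
\Theta_L(\theta;u)=\E^{u,\{i\}}_TD^\ell\Xi^u(m(\theta))[g^{i_1},\dots,g^{i_\ell}].
\]
Then $\|\Theta_L\|_\infty\le CT$ and $\partial_{\theta_j}\Theta_L=\Theta_{L,j}/N$. Also $\Gamma_i=\int_0^1\Theta_i\,d\theta_i$, with all other coordinates of $\theta$ equal to $1$.

If $l\ne i$ and $\theta_l=0$, Proposition~\ref{p1}(ii) gives $I_lD\Xi^u(m(\theta))[g^l]=0$. Differentiating in $\theta_i$ shows that $\Theta_{i,l}=0$ there. Now lower the coordinates $\theta_l$, $l\ne i$, from $1$ to $0$, one at a time. By Taylor's formula, each step contributes
\[
\frac1{N^2}\int_0^1\!\!\int_0^1(1-\theta_l)\,\Theta_{i,l,l}\,d\theta_l\,d\theta_i
\]
to $\Gamma_i$. What remains is $\Theta_i(0)+\frac1N\int_0^1(1-\theta_i)\Theta_{i,i}\,d\theta_i$, and $\Theta_i(0)=D\Xi^u(\bar m(u))[g^i]$ by \eqref{loc}. This proves the first bound. For the second, it suffices to show that
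\begin{equation}\label{Th}
\|\Theta_L(\theta;u)-\Theta_L(\theta;u')\|\le CT\,\mathsf d(u,u')\qquad(\ell\le3).
\end{equation}

Let $u,u'$ differ only in coordinate $j$, and put $\delta=\|u_j-u_j'\|$. Lemma~\ref{l1} gives $[M(u_j)-M(u_j')]_j\le C\delta$. By Lemma~\ref{l1} and Proposition~\ref{p1}(iii), $\Theta_L$ changes by at most $CT\delta$ for every list of length at most four.

Suppose in addition that $j\notin L$ and $\ell\le3$. At $\theta_j=0$, \eqref{loc} shows that $\Theta_L$ depends on $u_j$ only through the term $M(u_j)/N$ of $m(\theta)$. So it changes by at most $CT\delta/N$ there. Integrating $\partial_{\theta_j}\Theta_L=\Theta_{L,j}/N$ extends this bound to all $\theta_j$. Changing the $N$ coordinates of $u$ in turn proves \eqref{Th}.
\end{proof}

\subsection{Decentralized strategy}
Let $\mathcal M$ be the space of square integrable $\F^0$-adapted $\mathbb H$-valued processes. For $m\in\mathcal M$, put $z_0=X^u(m)$ and $p=-\phi^u(m)$. By \eqref{loc}, these are $\F^0$-adapted and do not depend on $u$, $S$ or $N$. With all coefficients evaluated at $(t,z_0,m)$, and for $v\in\U$, define the bounded processes
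\begin{equation}\label{adj}
\begin{gathered}
P_t=\E\Big[\int_t^T(\partial_xb-P^2)ds\,\Big|\,\F^0_t\Big],\qquad
\lambda_t=\E\Big[\int_t^T(\partial_xF_1-P\lambda)ds\,\Big|\,\F^0_t\Big],\\
h^v_t=\E^v\Big[\int_t^T(\partial_mb\,f^1-Ph^v)ds\,\Big|\,\F^1_t\Big].
\end{gathered}
\end{equation}
The process $h^v$ is the major agent's forecast of the influence of an agent believed to use $v$. The process $\lambda$ is the marginal cost to the team of the major agent's state. The auxiliary costs of an unmonitored agent ($k=0$) and a monitored agent ($k=1$) are
\[
\Lambda_k(m,v)=\int_0^T\big(\partial_mF_1\,f^1-k\,\lambda\cdot h^v\big)dt.
\]

\begin{lemma}\label{l4}
For $m\in\mathcal M$ and bounded $\F^1_T$-measurable $\varepsilon$, the equation $v=\opt(\Lambda_k(m,v)+\varepsilon)$ has a unique solution $V_k(m,\varepsilon)\in\U$. Moreover,
\[
\|V_k(m,\varepsilon)-V_k(m',\varepsilon')\|\le C(\|m-m'\|+\|\varepsilon-\varepsilon'\|).
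\]
\end{lemma}
\begin{proof}
By \eqref{lip}, the derivatives of $b$ and $F_1$ appearing above are bounded and Lipschitz in $m$ for $\|\cdot\|$. By Gronwall's inequality, so are $P$ and $\lambda$. Put $e(t)=\E\int_t^T|v-v'|^2ds$. Lemma~\ref{l1}(ii)--(iii) and Gronwall's inequality give
\[
\|h^v_t[m]-h^{v'}_t[m']\|^2\le C\big(\|m-m'\|^2+e(t)\big).
\]
Apply \eqref{stab}, taking for $\chi$ the part of $\Lambda_k(m,v)-\Lambda_k(m',v')$ accumulated before $t$. The images $w=\opt(\Lambda_k(m,v)+\varepsilon)$ and $w'=\opt(\Lambda_k(m',v')+\varepsilon')$ satisfy
\[
\E\int_t^T|w-w'|^2ds\le C\Big(\|m-m'\|^2+\|\varepsilon-\varepsilon'\|^2+\int_t^Te(s)\,ds\Big).
\]
For fixed $(m,\varepsilon)$, some iterate of $v\mapsto w$ is therefore a contraction. Gronwall's inequality gives the estimate.
\end{proof}

\begin{proposition}\label{p3}
For every $T$ and $N$, the pair $(u_0,u)$ is a person-by-person equilibrium if and only if $u_0=\phi^u(m^N)$ and
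\begin{equation}\label{star}
u_i=V_{k_i}\big(\bar m(u),\varepsilon_i(u)\big),\qquad1\le i\le N.
\end{equation}
\end{proposition}
\begin{proof}
Take $m=\bar m(u)$. Up to an $\F^0_T$-measurable term,
\[
D\Xi^u(m)[g^i]=\int_0^T(\partial_mF_1\,f^i+\partial_xF_1\cdot\eta)\,dt,
\]
where $\dot\eta=-P\eta-h$ is given by Lemma~\ref{l2} with $Q=\partial_xb$ and $r=\partial_mb\,f^i$. By Lemma~\ref{l1}(i), $h=h^{u_i}$ if $i\in S$, and $h$ is $\F^0$-adapted if $i\notin S$. The martingale part of $\lambda$ is driven by $W_0$, so it is a martingale under every $\PP^\alpha$. The product rule for $\lambda\cdot\eta$ gives
\[
\E^\alpha\int_0^T\partial_xF_1\cdot\eta\,dt=-\E^\alpha\int_0^T\lambda\cdot h\,dt.
\]
Thus $\E^\alpha[\Gamma_i(u)-\Lambda_{k_i}(m,u_i)-\varepsilon_i(u)]$ does not depend on $\alpha$. Hence $\opt(\Gamma_i(u))=\opt(\Lambda_{k_i}(m,u_i)+\varepsilon_i(u))$. Now use \eqref{pbp} and Lemma~\ref{l4}.
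\end{proof}

\section{Consistency condition}
For $\rho\in[0,1]$, the CC system is
\begin{equation}\label{CC}
m=\Phi_\rho(m):=(1-\rho)M(v^0)+\rho M(v^1),\qquad v^k=V_k(m,0).
\end{equation}
In differential form, \eqref{CC} couples the forward-backward equations
\[
\left\{\begin{aligned}
dz_0&=-p\,dt+\sigma_0dW_0,\qquad dp=-b\,dt+(\cdots)dW_0,\\
dP&=(P^2-\partial_xb)\,dt+(\cdots)dW_0,\qquad d\lambda=(P\lambda-\partial_xF_1)\,dt+(\cdots)dW_0,\\
dh&=(Ph-\partial_mb\,f^1)\,dt+\zeta\,(dx_1-v^1dt)+(\cdots)dW_0,\\
dY^k&=-\big(H(Z^k)+\partial_mF_1\,f^1-k\,\lambda\cdot h\big)dt+Z^k\cdot dx_1+(\cdots)dW_0,\\
v^k&=\Pi(-Z^k),\qquad k=0,1.
\end{aligned}\right.
\]
Here $z_0(0)=\xi_0$, the processes $p,P,\lambda,h,Y^k$ vanish at $T$, and $(\cdots)$ denotes martingale integrands. The associated per capita cost is
\[
J_\rho(m)=\frac{1-\rho}2\,\E^{v^0}\!\int_0^T|v^0|^2dt+\frac\rho2\,\E^{v^1}\!\int_0^T|v^1|^2dt+\E\int_0^TF_1(t,z_0,m)\,dt.
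\]

\begin{definition}
System \eqref{CC} is \emph{well-posed} if, for all bounded terminal values $\varepsilon^0,\varepsilon^1$ and all $r\in\mathcal M$, the equation
\begin{equation}\label{CCp}
m=(1-\rho)M(V_0(m,\varepsilon^0))+\rho M(V_1(m,\varepsilon^1))+r
\end{equation}
has a unique solution in $\mathcal M$, and this solution is Lipschitz in $(\varepsilon^0,\varepsilon^1,r)$ for $\|\cdot\|$.
\end{definition}

\begin{proposition}\label{p4}
There is $T_0>0$ such that, for $T\le T_0$, system \eqref{CC} is well-posed for every $\rho$, and there is exactly one person-by-person equilibrium for every $N$ and $S$.
\end{proposition}
\begin{proof}
Let $T\le1$. By \eqref{M}, Proposition~\ref{p2} and Lemma~\ref{l4}, the right sides of \eqref{CCp} and \eqref{star} have Lipschitz constant at most $C\sqrt T$ in $m$ and in $u$, respectively. Apply the contraction principle.
\end{proof}

\section{Special cases}
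If $\rho=0$, then $P,\lambda,h$ do not affect $m$. What remains is the major agent's problem with a frozen mean field, together with the person-by-person condition for the social cost. This is what the scheme of \cite{FHQ} gives for the dynamics \eqref{dyn}--\eqref{dyn0}. The same reduction occurs for every $\rho$ if $\partial_mb=0$ or $\partial_xF_1=0$, since then $\lambda\cdot h=0$.

To see that $\rho$ matters, take scalar states and
\begin{equation}\label{ex}
U=[0,1],\quad x_i(0)=0,\quad f^i_t=\tanh x_i(t),\quad F_0=-xm,\quad F_1=-x.
\end{equation}
Then (H1)--(H3) hold, $\Lambda_0=0$, and
\[
\Lambda_1(m,v)=-\int_0^T(T-t)\,\E^v\Big[\int_t^T\tanh x_1(s)\,ds\,\Big|\,\F^1_t\Big]dt.
\]
These costs do not involve $m$, so \eqref{CC} is well-posed for every $T$. We have $v^0=0$ and $M(v^0)=0$. If $v^1$ were $0$, the conditional expectation would be a function of $x_1(t)$ with positive derivative for $t<T$. A small constant control would then lower the cost to first order. Hence $v^1\ge0$ is not zero, and $M(v^1)\ne0$. The solution $m=\rho M(v^1)$ is different for every $\rho$.

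\section{Convergence of equilibria}
\subsection{Equilibria on an arbitrary horizon}
\begin{theorem}\label{t1}
Assume (H1)--(H2). For any $T$, $N$, $S$, let $(u_0,u)$ be a person-by-person equilibrium, in particular a mixed equilibrium. With $m=\bar m(u)$ and the corresponding $p$,
\begin{gather*}
\max_i\|u_i-V_{k_i}(m,0)\|+\|m-\Phi_{\rho_N}(m)\|+\Big|\frac1N\Js(u_0,u)-J_{\rho_N}(m)\Big|\le\frac CN,\\
\E^u\int_0^T\big(|m^N-m|^2+|u_0+p|^2\big)dt\le\frac CN.
\end{gather*}
There is $N_0$, independent of $S$ and of the equilibrium, such that $u_i=u_j$ in $\U$ whenever $N\ge N_0$ and $k_i=k_j$.
\end{theorem}
\begin{proof}
The first two terms are bounded by \eqref{star}, Proposition~\ref{p2}, Lemma~\ref{l4} and \eqref{M}. Given $W_0$, the $g^j$ are independent and centered, so $\E^u|m^N_t-m_t|^2\le1/N$. With \eqref{lip} this gives the second line.

By Proposition~\ref{p1}, the function $\theta\mapsto\E^u\Xi^u(m(\theta))$ has zero derivative in $\theta_l$ at $\theta_l=0$, and second derivative $O(N^{-2})$. Lowering the $N$ coordinates in turn gives $\E^u\Xi^u(m^N)=\E\,\Xi^u(m)+O(1/N)$. The map $v\mapsto\E^v\int_0^T|v|^2dt$ is Lipschitz by Lemma~\ref{l1}(iii). This proves the cost estimate.

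Finally, permute the agents while preserving $S$. We obtain an equilibrium $u'$ with $\bar m(u')=\bar m(u)$. By \eqref{star}, $\mathsf d(u,u')\le(C/N)\mathsf d(u,u')$, so $u=u'$ for $N>C$.
\end{proof}

\subsection{Social optimality}
\begin{lemma}\label{l5}
After decreasing $T_0$ and increasing $N_0$, every person-by-person equilibrium is a mixed equilibrium if $T\le T_0$, or if (H3) holds and $N\ge N_0$.
\end{lemma}
\begin{proof}
Let $(u_0,u)$ be such an equilibrium and $\alpha$ any team strategy. Fix the path of $W_0$. Let $\nu_i$ and $\nu_i+\varsigma_i$ be the conditional laws of $x_i$ under $u_i$ and $\alpha_i$, and let $|\varsigma_i|$ be the total variation norm. Pinsker's inequality and Girsanov's theorem give
\[
\E|\varsigma_i|^2\le e_i:=\E^{\alpha_i}\int_0^T|\alpha_i-u_i|^2dt.
\]
For $s\in[0,1]$, let $\varphi(s)$ be the integral of $\Xi^u(m^N)$ against $\bigotimes_i(\nu_i+s\varsigma_i)$. Then $N\E\varphi'(0)=\sum_i(\E^{\alpha_i}-\E^{u_i})\Gamma_i(u)$. By \eqref{pbp} and Lemma~\ref{l3},
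\begin{equation}\label{joint}
\Js(u_0,\alpha)-\Js(u_0,u)\ge\frac12\sum_ie_i+N\,\E\int_0^1(1-s)\varphi''(s)\,ds.
\end{equation}
Each $\varsigma_i$ has total mass zero. By \eqref{loc},
\[
\varphi''(s)=\sum_{i\ne j}\int\Delta_{ij}\,d\varsigma_i\,d\varsigma_j\prod_{l\ne i,j}d(\nu_l+s\varsigma_l),
\]
where
\[
\Delta_{ij}=\Xi^u(m^N)-\Xi^u\big(m^N-\tfrac{f^i}N\big)-\Xi^u\big(m^N-\tfrac{f^j}N\big)+\Xi^u\big(m^N-\tfrac{f^i+f^j}N\big).
\]
Since $|\Delta_{ij}|\le CT/N^2$, we have $N|\varphi''|\le CT\sum_i|\varsigma_i|^2$. So the right side of \eqref{joint} is nonnegative for small $T$.

Under (H3), $X^u$ is affine. Thus $(x_0,m^N)=(X^0,0)+\frac1N\sum_jy^j$, where $y^j$ is bounded and $\F^j$-adapted by \eqref{loc}. Taylor's formula gives
\[
\Delta_{ij}=N^{-2}\int_0^TD^2F_1[y^i,y^j]\,dt+O(N^{-3}),
\]
where the Hessian is evaluated with $y^i,y^j$ omitted from the sum. Its average over the other agents is $B_t+O(1/N)$, where $B_t\ge0$ is the average of $D^2F_1(t,x_0,m^N)$ under $\bigotimes_l(\nu_l+s\varsigma_l)$. Put $c_i=\int y^i\,d\varsigma_i$, so that $|c_i|\le C|\varsigma_i|$. Since $\sum_{i\ne j}B_t[c_i,c_j]\ge-\sum_iB_t[c_i,c_i]$,
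\[
\varphi''\ge-\frac C{N^2}\sum_i|\varsigma_i|^2-\frac C{N^3}\Big(\sum_i|\varsigma_i|\Big)^2\ge-\frac{2C}{N^2}\sum_i|\varsigma_i|^2.
\]
The right side of \eqref{joint} is therefore nonnegative for large $N$.
\end{proof}

\subsection{Existence, uniqueness and convergence}
\begin{theorem}\label{t2}
Assume (H1)--(H2). Fix $\rho\in[0,1]$ and put $\gamma_N=1/N+|\rho_N-\rho|$. Suppose that either
\begin{itemize}
\item[(a)] $T\le T_0$; or
\item[(b)] (H3) holds, \eqref{CC} is well-posed, and $\gamma_N$ is sufficiently small.
\end{itemize}
Then there is exactly one mixed equilibrium $(u_0,u)$. The solution $(m,p,v^0,v^1)$ of \eqref{CC} satisfies
\begin{gather*}
\max_i\|u_i-v^{k_i}\|+\|\bar m(u)-m\|+\Big|\frac1N\Js(u_0,u)-J_\rho(m)\Big|\le C\gamma_N,\\
\E^u\int_0^T\big(|m^N-m|^2+|u_0+p|^2\big)dt\le C\Big(\frac1N+\gamma_N^2\Big).
\end{gather*}
In case (b), $C$ and the threshold for $\gamma_N$ also depend on the Lipschitz constant in the definition of well-posedness.
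\end{theorem}
\begin{proof}
System \eqref{CC} is well-posed in both cases. Let $\gamma_N$ be small. By Theorem~\ref{t1}, every person-by-person equilibrium has the form $u_i=w^{k_i}$ with $w\in\U^2$. For such a profile, let $\varepsilon^k(w)$ be the common functional $\varepsilon_i(u)$ of the agents with $k_i=k$. If there is no such agent, put $\varepsilon^k=0$; the unused $w^k$ is then fixed by the equation $w^k=V_k(\bar m(u),0)$. Put
\[
r(w)=(\rho_N-\rho)\big(M(w^1)-M(w^0)\big).
\]
Let $m(w)$ solve \eqref{CCp} with these data. Then \eqref{star} is equivalent to
\[
w^k=V_k\big(m(w),\varepsilon^k(w)\big),\qquad k=0,1,
\]
and at a solution $m(w)=\bar m(u)$. The data $(\varepsilon^0,\varepsilon^1,r)$ have size and Lipschitz constant at most $C\gamma_N$. So the right side is a contraction, and its fixed point satisfies $\|m(w)-m\|+\|w^k-v^k\|\le C\gamma_N$. By Lemma~\ref{l5}, it gives the unique mixed equilibrium. The remaining estimates follow from Theorem~\ref{t1}, because $p$ and $J_\rho$ are Lipschitz in $m$, and $J_\rho$ is Lipschitz in $\rho$.

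In case (a), Proposition~\ref{p4} and Lemma~\ref{l5} give existence and uniqueness for every $N$ and $S$. The left sides of the estimates are uniformly bounded, so the estimates also hold when $\gamma_N$ is not small.
\end{proof}

\begin{theorem}\label{t3}
Assume (H1)--(H3) and $d=0$, and let $T$ be arbitrary. A mixed equilibrium exists for every $N\ge N_0$ and every $S$. If $N\to\infty$ and $\rho_N\to\rho$, every sequence of mixed equilibria has a subsequence along which
\[
\|\bar m(u)-m\|+\max_i\|u_i-v^{k_i}\|\to0
\]
for some solution $(m,v^0,v^1)$ of \eqref{CC}.
\end{theorem}
\begin{proof}
Here $\mathcal M=L^2(0,T;\mathbb H)$. The operator $\chi\mapsto\E[\chi f^1]$ from $L^2(\F^1_T)$ to $\mathcal M$ is Hilbert--Schmidt, and the densities $\mathcal E^1_T$ are bounded in $L^2$. Hence all $\bar m(u)$ lie in one compact convex set, independent of $N$.

For $N\ge N_0$ and fixed $m$, the equations $u_i=V_{k_i}(m,\varepsilon_i(u))$ have a unique solution $u(m)$ by contraction, and it is Lipschitz in $m$. Schauder's theorem gives a fixed point of $m\mapsto\bar m(u(m))$. By Proposition~\ref{p3} and Lemma~\ref{l5}, it defines a mixed equilibrium. The last claim follows from compactness, Theorem~\ref{t1} and Lemma~\ref{l4}.
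\end{proof}

\begin{remark}
Asymptotic $\varepsilon$-optimality does not detect the dependence on $\rho$. Let $S'\subset S$, and take a mixed equilibrium for $S'$. In the game with $S$, the team's strategy is still a best response. By \eqref{lip}, the major agent's best responses for $S'$ and $S$ are within $CN^{-1/2}$ of the same process $-p$ in $L^2(dt\otimes\PP^u)$. Since $\mathcal J_0$ has a Lipschitz gradient, the major agent gains at most $C/N$ by deviating. In example \eqref{ex} with full monitoring, every mean field $\rho'M(v^1)$, $0\le\rho'\le1$, is therefore a limit of $O(1/N)$-equilibria. By Theorem~\ref{t2}, only $\rho'=1$ is a limit of exact ones.
\end{remark}

\section{An LQG example: the price of decentralization}
This section has unbounded controls and terminal costs, and its results are proved directly. Let all states be scalar and start at $0$, with $d=\sigma_0=1$. Put $x^{(N)}=\frac1N\sum_ix_i$ and
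\begin{align*}
\mathcal J_0&=\E^u\Big[\frac12\int_0^Tu_0^2\,dt-x_0(T)\,x^{(N)}(T)\Big],\\
\Js&=\sum_{i=1}^N\E^u\Big[\frac12\int_0^T\big(u_i^2+q(t)(x_i-x^{(N)})^2\big)dt-x_0(T)\Big].
\end{align*}
The dispersion weight is $q=\kappa^2-\dot\kappa$, where $\kappa\in C^1[0,T]$ and $\kappa(T)=0$. For instance, a constant $q>0$ corresponds to $\kappa=\sqrt q\tanh(\sqrt q(T-t))$.

A strategy is admissible if it has \emph{linear growth}: it is bounded by a constant times one plus the running maximum of the absolute values of the observed paths. Then $\PP^u$ is a probability measure by Bene\v s' criterion \cite[Corollary 3.5.16]{KS}. We compare three games:
\begin{itemize}
\item[(O)] each $u_i$ is $\F^i$-adapted, and no agent is monitored;
\item[(D)] each $u_i$ is $\F^i$-adapted, and all agents are monitored;
\item[(C)] each $u_i$ is $\F$-adapted, and all agents are monitored.
\end{itemize}
In each game the major agent's best response is $u_0(t)=\E^u[x^{(N)}(T)|\F^S_t]$.

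The next lemma excludes nonlinear equilibria. In it, $y$ is either $x_i$ or $(x_1,\dots,x_N)$, and $\E^v_t$ conditions on the past of $(W_0,y)$ when $y$ has drift $v$. Let $\hat y^v_t$ be the $\E^v_t$-expectation of the sum of the coordinates of $y(T)$.

\begin{lemma}\label{l6}
Let $v^*=-G(t)y+\beta$, where $G$ is bounded and deterministic, and $\beta$ is $\F^0$-adapted with linear growth. If an admissible $v$ minimizes
\[
\alpha\mapsto\E^\alpha\int_0^T\Big[\tfrac12|\alpha-v^*|^2-(\hat y^v-\hat y^{v^*})\Big]dt,
\]
then $v=v^*$.
\end{lemma}
\begin{proof}
Constants here may depend on $N$, $v$ and $v^*$. Put
\[
\Delta=\hat y^v-\hat y^{v^*},\qquad e_t=\E^v_t\int_t^T|v-v^*|^2ds,\qquad\omega_t=1+\sup_{s\le t}(|W_0(s)|+|y(s)|).
\]
Linear growth gives $\E^v_t\omega_T^2+\E^{v^*}_t\omega_T^2\le C\omega_t^2$. Variation of constants gives $|\Delta_t|\le C\sqrt{e_t}\le C\omega_t$, so $\epsilon(t)=\|\Delta_t/\omega_t\|_\infty$ is bounded.

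Compare $v$ with the strategy that switches to $v^*$ at time $t$ on an arbitrary event known at time $t$. This gives
\[
\tfrac12e_t\le(\E^v_t-\E^{v^*}_t)\int_t^T\Delta_s\,ds.
\]
The relative entropy of the two conditional laws is $e_t/2$, and it dominates their squared Hellinger distance. By the Cauchy--Schwarz inequality,
\[
|(\E^v_t-\E^{v^*}_t)\chi|^2\le e_t\,(\E^v_t\chi^2+\E^{v^*}_t\chi^2).
\]
Hence $\sqrt{e_t}\le C\omega_t\int_t^T\epsilon(s)ds$, and so $\epsilon(t)\le C\int_t^T\epsilon(s)ds$. Thus $\epsilon=0$ and $e_0=0$.
\end{proof}

\begin{theorem}\label{t4}
Fix $T>0$ and $\kappa$ as above. For all large $N$, each of (O), (D), (C) has exactly one mixed equilibrium in strategies of linear growth. It satisfies $\E^uu_i(t)=a(t)+O(1/N)$ and
\begin{equation}\label{cost}
\frac1N\Js=\frac12\int_0^T(a-T)^2dt-\frac{T^3}2+\frac12\int_0^T\kappa\,dt+O(1/N),
\end{equation}
where, respectively,
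\[
a_O(t)=0,\qquad a_D(t)=\int_t^Te^{-\int_s^T\kappa}\,ds,\qquad a_C(t)=T-t.
\]
The limiting price of decentralization is
\[
\lim_{N\to\infty}\frac{\Js^{(D)}-\Js^{(C)}}N=\frac12\int_0^T(a_D-T)^2dt-\frac{T^3}6.
\]
It is positive for every constant $q>0$. As $\kappa$ varies, its range is $(-T^3/6,\infty)$.
\end{theorem}
\begin{proof}
\emph{Game (C).} It\^o's formula for $\kappa\sum_i(x_i-x^{(N)})^2$ gives
\begin{equation}\label{sqC}
\Js=\frac12\sum_i\E^u\int_0^T\big(u_i+\kappa(x_i-x^{(N)})\big)^2dt+\frac{N-1}2\int_0^T\kappa\,dt-N\E^ux_0(T).
\end{equation}
Let $v^*_i=T-t-\kappa(x_i-x^{(N)})$. The best response to $v^*$ is $x^{(N)}(t)+(T-t)^2/2$. Against it, the cost \eqref{sqC} of $\alpha$ is $\frac12\E^\alpha\int_0^T|\alpha-v^*|^2dt$ plus a constant. So $v^*$ gives an equilibrium. In any equilibrium $v$ we have $Nu_0=\hat y^v$, and Lemma~\ref{l6} shows that $v=v^*$.

\emph{Games (O) and (D).} Put $q_N=(1-1/N)q$. For large $N$, the equation $\dot\kappa_N=\kappa_N^2-q_N$, $\kappa_N(T)=0$, has a solution $\kappa_N=\kappa+O(1/N)$ on $[0,T]$. Let bars denote $\PP^u$-conditional expectations given $W_0$, and tildes the deviations from them. Put $w_i=\bar u_i+\kappa(\bar x_i-\bar x^{(N)})$. Conditional independence and completion of squares give
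\begin{equation}\label{sqD}
\Js=\frac12\sum_i\E^u\int_0^T\big[w_i^2+(\tilde u_i+\kappa_N\tilde x_i)^2\big]dt+\frac N2\int_0^T\kappa_N\,dt-N\E^ux_0(T).
\end{equation}
In (O), a deviation of the team does not affect the last term. So the unique equilibrium has $u_i=-\kappa_Nx_i$.

In (D), put $\psi(t)=e^{-\int_t^T\kappa_N}$ and $a_N(t)=\int_t^T\psi\,ds$. Suppose that
\begin{equation}\label{form}
u_0-\psi\,x^{(N)}\ \text{ is $\F^0$-adapted}.
\end{equation}
Then $N\E^ux_0(T)=\sum_i\E^u\int_0^Ta_Nw_i\,dt$ plus a constant. The unique minimizer of \eqref{sqD} has $w_i=a_N$ and $\tilde u_i=-\kappa_N\tilde x_i$, that is,
\[
u_i(t)=a_N(t)-\kappa_N(t)\Big(x_i(t)-\int_0^ta_N\,ds\Big).
\]
The best response to this strategy satisfies \eqref{form}, so we have an equilibrium.

For uniqueness, we show that every equilibrium $u$ of (D) satisfies \eqref{form}. We have $Nu_0=\sum_j\hat y^{u_j}$, and $u_i$ minimizes
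\[
\alpha\mapsto\E^\alpha\int_0^T\Big[\tfrac12(\alpha^2+q_Nx_i^2)-c\,x_i-\hat y^{u_i}\Big]dt,\qquad c=\frac qN\sum_{j\ne i}\bar x_j.
\]
Let $v^*=-\kappa_Nx_i+\beta$, where
\[
\beta_t=\E\Big[\int_t^Te^{-\int_t^s\kappa_N}(c_s+\psi(s))\,ds\,\Big|\,\F^0_t\Big].
\]
Both $c$ and $\beta$ have linear growth, and $\hat y^{v^*}-\psi x_i$ is $\F^0$-adapted. By It\^o's formula for $\frac12\kappa_Nx_i^2-\beta x_i$, the functional above differs by a constant from that of Lemma~\ref{l6}. Hence $u_i=v^*$ for each $i$, which gives \eqref{form}.

\emph{Costs.} In every equilibrium, $\E^ux_0(T)=T\,\E^ux^{(N)}(T)$. Substitution in \eqref{sqC} and \eqref{sqD} gives \eqref{cost} and the limit formula. If $q>0$ is constant, then $0<a_D<T-t$ on $[0,T)$, so the limit is positive.

The relation $\kappa=\ddot a_D/\dot a_D$ shows that $a_D$ ranges over all $a\in C^3[0,T]$ with $\dot a<0$, $a(T)=\ddot a(T)=0$ and $\dot a(T)=-1$. This set is convex and contains no constant, while its $L^2$-closure contains every nonnegative constant. So $\int_0^T(a_D-T)^2dt$ ranges over $(0,\infty)$.
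\end{proof}

\begin{remark}
If the team could commit to its strategy first, the identity $\E^ux_0(T)=T\,\E^ux^{(N)}(T)$ would hold for every $u$. By \eqref{sqC} or \eqref{sqD}, its optimal cost would be \eqref{cost} with $a\equiv T$. Thus $T^3/6$ is the limiting gain from Stackelberg leadership. The weight $q$ has no effect on the mean control in (O), in (C) or under commitment. In (D), suitable weights bring the unique Nash equilibrium arbitrarily close to each of these three mean controls in $L^2(0,T)$.
\end{remark}

\section*{Appendix}
\emph{Proof of Lemma~\ref{l1}.} The operator $I_j$ integrates over $x_j$ with the density $\mathcal E^j_T$. Given $W_0$, the process $\mathcal E^j$ is a martingale of mean one, so $I_j$ preserves $\F_t$-measurability. Hence the orthogonal projections $I_j$ and $\E^u[\,\cdot\,|\F_t]$ of $L^2(\PP^u)$ commute. The $I_j$ commute with each other by Fubini's theorem, and
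\[
\E^{u,A}_t=\E^u[\,\cdot\,|\F_t]\circ\prod_{j\notin A}I_j.
\]
The law of $(W_0,(x_l)_{l\ne j})$ does not involve $u_j$. This proves (i), for any bounded controls.

Let $\hat u$ be $u$ with $u_j$ replaced by $0$. Put $\mathcal E=\mathcal E^j_T/\mathcal E^j_\tau$ and $\mathcal H=\F^{A\cap\{j\}}_t$. Bayes' formula gives $\E^{u,A}_t\chi=\E^{\hat u,A}_t[\mathcal E\chi]$. Let $\chi^*$ be the essential supremum of $|\chi|$ over $(x_l)_{l\ne j}$, and define $\mathcal E'$ from $u_j'$. By (i),
\[
|\E^{u,A}_t\chi|\le\E[\mathcal E\chi^*|\mathcal H],\qquad
|\E^{u,A}_t\chi-\E^{u',A}_t\chi|\le\|\chi\|_\infty\,\E\big[|\mathcal E-\mathcal E'|\,\big|\,\mathcal H\big].
\]
Since $U$ is bounded, $\E[\mathcal E^2+\mathcal E'^2|\mathcal H]\le C$. The conditional Cauchy--Schwarz inequality gives (ii). It also gives (iii), because
\[
|\mathcal E-\mathcal E'|\le(\mathcal E+\mathcal E')\,|\log\mathcal E-\log\mathcal E'|,\qquad
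\E|\log\mathcal E-\log\mathcal E'|^2\le C\,\E\int_\tau^T|u_j-u_j'|^2ds.
\]
\hfill$\square$

\end{document}
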